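# A Note on Sparse Patterns in the Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric-definite pair $(A,B)$ has two leading vectors, the eigenvector $u_1$ and the pattern $Bu_1$. The sparse generalized eigenvalue problem (SGEP) assumes that the first is sparse. We ask what can be recovered when the second is $s$-sparse instead. Let $\gamma$ be the eigengap and let the spectrum of $B$ lie in $[1,\kappa]$. Under deterministic noise of size $\epsilon$ on all $l\times l$ principal submatrices, the optimal error has order $\min\{1,\epsilon p/(\gamma l)\}$, so sparsity gives no help. Under sampling noise it does help. With $n$ Gaussian observations in dimension $p\ge n\exp\sqrt{\log n\log\log n}$, the minimax error has order

$$\min\left\{1,\ \frac1\gamma\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\log(n/s)/\log(ep/n)}\right\},$$

with constants depending only on $\kappa$. This is the conjugate gradient rate, with the number of steps set by the sample size. For a fixed gap and all $p\ge n$, consistency is possible exactly when the exponent diverges. The upper bound comes from a multiplicative perturbation inequality, and the lower bound from information percolation.

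## 1 Introduction

The sparse pattern problem is to recover the unit vector

$$w=\frac{Bu_1}{\|Bu_1\|},\qquad\text{given that }\|w\|_0\le s, \tag{1}$$

from noisy versions of two symmetric $p\times p$ matrices $A$ and $B\succ0$. Here $Au_1=\lambda_1Bu_1$, and $\lambda_1$ is the largest generalized eigenvalue. If $B$ is the covariance of a vector $Y$, then $Bu_1=\mathrm{Cov}(Y,u_1^TY)$. A sparse $u_1$ says that few variables are needed to compute the leading component. A sparse $w$ says that few variables are correlated with it. Haufe et al. [7], whose term "pattern" we use, argue that the second vector is the one to interpret.

Problem (1) is difficult for two reasons. First, $w$ is the leading eigenvector of $(B^{-1}AB^{-1},B^{-1})$, and even a $2\times2$ principal submatrix of this pair depends on all of $B$. Second, the sample version of $B$ has no inverse when $n<p$.

Existing theory places the sparsity on $u_1$. Minimax rates are obtained in [14] for principal component analysis and in [6] for canonical correlation analysis. In [11], a truncated Rayleigh flow is analyzed for general pairs. Cai, Fang and Li [2] give upper and lower perturbation bounds that involve only the noise on small principal submatrices. For a fixed gap, the typical rate in this literature is $\sqrt{s\log p/n}$, and the condition number of $B$ enters through the constant. We know of no corresponding theory for (1). The distinction disappears when $B=I$, so it is specific to the generalized problem.

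In this paper, we show that the two problems behave very differently. First, in the noise model of [2], we determine the optimal error for $w$ and find that it does not depend on $s$. Second, we determine the minimax rate under sampling noise, including its dependence on the sparsity and the gap. The condition number now sets the base of an exponential. For a fixed gap and $s\le n^{1-c}$, the pattern can be estimated consistently with $p\ge n$ if and only if $p=n^{1+o(1)}$. A sparse eigenvector, by comparison, allows $p$ to be nearly exponential in $n/s$. Third, we give an algorithm attaining the rate. It runs in polynomial time under an additional sample size condition.

Section 2 gives examples and definitions. Section 3 treats perturbation bounds, Section 4 treats estimation and computation, and Section 5 concludes. The proofs are in Sections 6–9.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is a coordinate vector. For an index set $K$, $x[K]$ is a subvector and $E_K$ a principal submatrix. For unit vectors, $\sin\theta(x,y)=\|xx^T-yy^T\|$, and other vectors are normalized first. We fix $\kappa>1$ and put

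$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The positive constants $c,C,c_0,C_1,\dots$, and those implicit in $\asymp$, depend only on $\kappa$. Unnumbered constants may change between lines.

## 2 Preliminary

**Applications.** The pattern has a direct meaning in the usual instances of SGEP.

**Example 1 [Two covariance matrices].** For $B$-orthonormal eigenvectors $u_i$,

$$B=\sum_i(Bu_i)(Bu_i)^T,\qquad A=\sum_i\lambda_i(Bu_i)(Bu_i)^T.$$

Two populations with these covariances mix the same uncorrelated sources, and the $i$th source changes its variance by the factor $\lambda_i$. Condition (1) says that the most amplified source reaches few sensors.

**Example 2 [Fisher's discriminant analysis].** Here $A$ and $B$ are the between-class and within-class covariances. The pattern is proportional to the within-class covariance of the features with the first discriminant score. With two classes it is proportional to the difference of the means. With three or more classes it also depends on $B$.

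**Example 3 [Canonical correlation analysis].** Here $u_1$ holds the canonical weights, while $w$ has the support of the canonical loadings.

**Technical preparation.** Throughout, $0<\gamma\le1/4$ and $s\ge2$.

**Definition 1.** $\mathcal P$ is the set of symmetric $p\times p$ pairs with

$$I\preceq B\preceq\kappa I,\qquad 0\preceq A\preceq B,\qquad \lambda_1-\lambda_2\ge\gamma,\qquad \|w\|_0\le s.$$

**Definition 2.** For a square matrix $E$, not necessarily symmetric, $\|E\|_{(l)}=\max_{|K|\le l}\|E_K\|$.

For a pair in $\mathcal P$, let $M=\lambda_1B-A$ and $R=M^{1/2}B^{-1}$. Then $0\preceq M\preceq B$. Expansion in the eigenbasis gives $x^TMx\ge\gamma\min_\alpha(x-\alpha u_1)^TB(x-\alpha u_1)$. Taking $x=B^{-1}v$, we obtain

$$Rw=0,\qquad \|R\|\le1,\qquad \|Rv\|^2\ge\frac\gamma\kappa\sin^2\theta(v,w)\quad\text{for unit }v. \tag{2}$$

## 3 Understanding of Pattern Perturbation

### 3.1 On the Additive Setting

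As in [2], suppose that we observe $(A+E,B+F)$, where $E$ and $F$ are symmetric and $\|E\|_{(l)},\|F\|_{(l)}\le\epsilon$. Let $\mathcal E$ be the smallest worst-case value of $\sin\theta(\hat w,w)$ that an estimator can achieve over $\mathcal P$ and all such noise.

**Theorem 1.** *For $p\ge4$ and $2\le l\le p$,*

$$\mathcal E\asymp\min\Big\{1,\frac{\epsilon\,p}{\gamma\,l}\Big\}.$$

**Remark.** The order is the same for $s=2$ and $s=p$. For a sparse eigenvector, the bound of [2] has order $\epsilon/\gamma$ once the support is captured. For sample covariance matrices, $\epsilon$ is at least of order $\sqrt{l/n}$. Hence no argument based only on this noise bound can give consistency for the pattern when $n\le p$.

### 3.2 On the Multiplicative Setting

We next perturb $(B^{-1}AB^{-1},B^{-1})$ by using two approximations of $B^{-1}$, a coarse one on the left and a fine one on the right. Let $c_0$ be a sufficiently small constant.

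**A1.** $\|B^{1/2}(Q_i-B^{-1})\|\le\delta_i$ for $i=1,2$, where $\delta_2\le\delta_1\le c_0\sqrt\gamma$.

**A2.** $\|\hat A-Q_1^TAQ_2\|_{(l)}\le\delta_2^2$ and $\|\hat B-Q_1^TBQ_2\|_{(l)}\le\delta_2^2$.

The pair $(\hat A,\hat B)$ need not be symmetric. Define its residual by

$$g(v)=\frac{v^T\hat Av}{v^T\hat Bv}\,\hat Bv-\hat Av. \tag{3}$$

**Theorem 2.** *Let $(A,B)\in\mathcal P$ and assume A1–A2. Let $v$ be a unit vector with $d=\|v-w\|\le1/(8\kappa)$. Let $K$ contain the supports of $v$ and $w$, with $|K|\le l$. Then*

$$\langle g(v),v-w\rangle\ge\frac{\gamma d^2}{16\kappa}-9\delta_2^2,\qquad \|g(v)[K]\|\le10\kappa(d+\delta_2).$$

*In particular, $g(v)[K]=0$ implies $d\le12\sqrt\kappa\,\delta_2/\sqrt\gamma$.*

**Remark.** Multiplicative perturbations are known to be milder than additive ones [5]. Here both errors are compared with $\sqrt\gamma$ rather than $\gamma$, and $\delta_1$ is absent from the conclusion. We need both features to obtain the sharp rate.

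## 4 Understanding of Estimation Rate

We now observe $n$ vectors from $N(0,A)$ and $n$ vectors from $N(0,B)$, all independent. This is the sampling model of [2, Section 5.1]. For $s\le n\le p$, define

$$\mathcal R=\inf_{\hat w}\sup_{(A,B)\in\mathcal P}\big(\mathbb E\sin^2\theta(\hat w,w)\big)^{1/2},$$

$$L=\log\frac{ep}n,\qquad h=\frac{\log(n/s)}L,\qquad \psi=\frac{\log(2+h)}L.$$

### 4.1 Minimax Risk

**Theorem 3 (Upper bound).** *For all $s\le n\le p$,*

$$\mathcal R\le C\gamma^{-1}q^{h/(1+C\psi)}.$$

**Theorem 4 (Lower bound).** *If $\psi\le c$, then*

$$\mathcal R\ge c\min\{1,\gamma^{-1}q^{h(1+C\psi)}\}.$$

*This holds even if $A$ is a known diagonal matrix and $w$ is known to be supported in $\{1,\dots,s\}$.*

**Corollary 1.**

*(a) If $n\ge C$ and $p\ge n\exp\sqrt{\log n\log\log n}$, then, uniformly in $2\le s\le n$ and $0<\gamma\le1/4$,*

$$\mathcal R\asymp\min\{1,q^h/\gamma\}.$$

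*(b) Fix $\gamma$. Along any sequence with $2\le s\le n\le p$, we have $\mathcal R\to0$ if and only if $h\to\infty$.*

The definition of $h$ can be written as $n=s^{1/(h+1)}(ep)^{h/(h+1)}$. In the range of (a), a small target error $\alpha$ therefore requires this sample size with $h=\log(\alpha\gamma)/\log q+O(1)$.

For $s=2$, the matrix $A$ in Theorem 4 has rank two. The lower bound thus already applies to discriminant analysis with three classes and known means.

**Connection to the literature.** The closest results concern scalar functionals in regression with an unknown design covariance. Verzelen and Gassiat [13] proved an impossibility result for the explained variance. Kong and Valiant [8] showed that estimating the noise variance to accuracy $\alpha$, for a well-conditioned design, takes a sample size of the form $p^{1-\Theta(1/\log(1/\alpha))}$. Lu [9] studies minimax estimation of a linear functional when $p/n$ is a constant larger than one.

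We take from [8] the idea of replacing an inverse by a polynomial and estimating its monomials without bias. Our target is an eigenvector of two noncommuting matrices, with unknown support. Corollary 1 identifies the base $q$ and the roles of $s$ and $\gamma$, and it gives the risk itself up to a constant factor.

### 4.2 Polynomial Surrogate

Let $T_j$ be the Chebyshev polynomial. Define $P_j$, of degree $j$, by

$$1-xP_j(x)=T_{j+1}\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/T_{j+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

The denominator is $(q^{j+1}+q^{-j-1})/2$. Hence

$$\|B^{1/2}(P_j(B)-B^{-1})\|\le2q^j. \tag{4}$$

By the Chebyshev recurrence, the absolute values of the coefficients of $P_j$ sum to at most $C^{j+1}$. Put

$$A_{ab}=P_a(B)AP_b(B),\qquad B_{ab}=P_a(B)BP_b(B).$$

If $a+b+1\le k$, these matrices are linear combinations of words $W_j\cdots W_1$ with $j\le k$ and $W_i\in\{A,B\}$. Split each sample into $k$ batches of size $\lfloor n/k\rfloor$. In each word, replace $W_i$ by its uncentered sample covariance from batch $i$. This defines $\hat A_{ab}$ and $\hat B_{ab}$.

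**Proposition 1.** *Let $1\le l\le p$, $u>0$ and $D=l\log(ep/l)+u+k$. Suppose that*

$$\epsilon:=\sqrt{D/n}\,(C_1kp/n)^{k/2}\le1.$$

*With probability at least $1-e^{-u}$, both $\|\hat A_{ab}-A_{ab}\|_{(l)}$ and $\|\hat B_{ab}-B_{ab}\|_{(l)}$ are at most $\epsilon$ for all $a+b+1\le k$.*

The data thus allow a total degree $k$ close to $h$. Splitting it equally and treating the approximation error as additive would give only $q^{k/2}/\gamma$. Theorem 2 lets us take $q^a\asymp\sqrt\gamma$ on the left and spend the remaining degree on the right. The error is then of order $q^{k-a}/\sqrt\gamma\asymp q^k/\gamma$.

### 4.3 Computation

Let $a$ be the least integer with $2q^a\le c_0\sqrt\gamma$. For a sufficiently large $C_2$, set

$$k=\Big\lfloor\frac{h-1}{1+C_2\psi}\Big\rfloor,\qquad b=k-1-a,$$

$$\eta=\frac\gamma{3200\kappa^3},\qquad \zeta=\frac{\eta\gamma}{16\kappa},\qquad s'=\min\{p,\ s+\lceil25s/\zeta^2\rceil\}.$$

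Let $\mathcal T(x)$ keep the $s'$ entries of $x$ of largest magnitude and rescale the result to unit length. Let $\mathcal X$ be one of the sets

$$\mathcal X_0=\{vv^T:\|v\|=1,\ \|v\|_0\le s\},\qquad \mathcal X_1=\Big\{X\succeq0:\operatorname{tr}X=1,\ \sum_{i,j}|X_{ij}|\le s\Big\}.$$

The second is the relaxation of [3]. The algorithm has two steps.

i. *Initialize.* Maximize $\langle\hat A_{aa},X\rangle/\langle\hat B_{aa},X\rangle$ over $\mathcal X$. Let $x$ be a top unit eigenvector of the maximizer, and put $v^{(0)}=\mathcal T(x)$.

ii. *Refine.* Form $g$ in (3) from $(\hat A_{ab},\hat B_{ab})$. Repeat $v^{(j+1)}=\mathcal T(v^{(j)}-\eta g(v^{(j)}))$ for $\lceil4k\log(1/q)/\zeta\rceil$ steps.

If $b<a$ or a step is undefined, return $e_1$. Step ii is a variant of the truncated iterations in [11, 15], applied to a nonsymmetric pair.

**Proposition 2.** *Suppose that $|\langle\hat A_{aa}-A_{aa},X\rangle|$ and $|\langle\hat B_{aa}-B_{aa},X\rangle|$ are at most $4q^{2a}$ on $\mathcal X$. Then $\|v^{(0)}-w\|\le1/(8\kappa)$ for one choice of the sign of $w$.*

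**Theorem 5.** *Assume A1–A2 with $l=\min\{3s',p\}$. If $v^{(0)}$ is an $s'$-sparse unit vector within $1/(8\kappa)$ of $w$, the iterates satisfy*

$$\|v^{(j)}-w\|^2\le e^{-j\zeta/2}+1216\,\kappa\,\delta_2^2/\gamma.$$

**Corollary 2.** *With $\mathcal X_0$, the algorithm attains the bound of Theorem 3. Put $k_0=2a+1=\log\gamma/\log q+O(1)$. If*

$$n\ge s^2(Ck_0p/n)^{k_0}\log p,$$

*it also attains that bound with $\mathcal X_1$, using $k_0$ batches in step i. This version runs in polynomial time.*

### 4.4 Remarks

The estimator uses $\kappa$, $\gamma$ and $s$ as inputs, and we have not optimized its constants. The exponents in Theorems 3 and 4 agree up to a factor $1+o(1)$ whenever $\log(p/n)/\log\log n\to\infty$. When $p/n$ is at most a power of $\log n$, we obtain the upper bound and the consistency criterion, but not the sharp exponent in general.

## 5 Conclusion

Moving the sparsity from $u_1$ to $Bu_1$ changes both the perturbation theory and the statistical rate of SGEP. Accuracy of small principal submatrices no longer gives a dimension-free bound. Independent samples do give accurate small submatrices of polynomials in $A$ and $B$, up to degree about $h$. The minimax error is the Chebyshev error at that degree divided by the gap. Adaptation to unknown $\kappa$ and $\gamma$ is left for future work.

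---

# Supplementary Material

Section 6 proves the perturbation bounds, and Section 7 analyzes the algorithm. Sections 8 and 9 prove the statistical upper and lower bounds.

## 6 Proofs of Perturbation Bounds

Both of our lower bounds use the next lemma. It turns an off-diagonal part of $B^{-1}$ into a rotation of the pattern.

**Lemma 1.** *Let $S=\{1,\dots,s\}$, $1/\kappa\le\alpha\le1$, $\beta>0$ and $0<\alpha'\le\alpha$. For a unit vector $z\in\mathbb R^S$ orthogonal to $e_1$, put*

$$\Omega_z=\alpha(e_1e_1^T+zz^T)+\beta(e_1z^T+ze_1^T)+\alpha'(I_s-e_1e_1^T-zz^T).$$

*There are a diagonal matrix $A$ supported on $S$ and a number $t$ with $\frac16\min\{1,\beta/\gamma\}\le t\le1$, both independent of $z$, for which the following holds. If $I\preceq B\preceq\kappa I$ and $\|(B^{-1})_S-\Omega_z\|\le\delta\le\gamma/(4\kappa)$, then $(A,B)\in\mathcal P$ and*

$$\sin\theta(w,e_1+tz)\le C\delta/\gamma.$$

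**Proof.** Let $\tau=1-2\gamma\ge1/2$, and let $t$ be the positive root of $\beta t^2+2\gamma\alpha t=\tau\beta$. Then $t\le1$ and $t\ge\tau\beta/(\beta+2\gamma)$, which gives the stated range. Define

$$A_S=\frac3{4(\alpha+\beta t)}\operatorname{diag}(1,\tau,\dots,\tau).$$

The equation for $t$ gives $A_S\Omega_z(e_1+tz)=\frac34(e_1+tz)$. The other eigenvalues of $A_S\Omega_z$ are

$$\frac{3(\tau\alpha-\beta t)}{4(\alpha+\beta t)}\qquad\text{and, if }s>2,\qquad \frac{3\tau\alpha'}{4(\alpha+\beta t)}.$$

Both are at most $\frac34-\frac32\gamma$.

The nonzero eigenvalues of $(A,B)$ are those of $A_S^{1/2}(B^{-1})_SA_S^{1/2}$. This matrix is within $\kappa\delta\le\gamma/4$ of $A_S^{1/2}\Omega_zA_S^{1/2}$. Weyl's inequality gives $\lambda_1\le1$ and $\lambda_1-\lambda_2\ge\gamma$.

Since $AB^{-1}w=\lambda_1w$, the pattern is supported on $S$. Moreover, $A_S^{-1/2}w[S]$ is a top eigenvector of $A_S^{1/2}(B^{-1})_SA_S^{1/2}$. The Davis–Kahan theorem finishes the proof, because $A_S^{1/2}$ has condition number at most $\sqrt2$. ∎

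**Proof of Theorem 1.** *Upper bound.* Partition the coordinates into at most $4p/l$ groups of size at most $\lfloor l/2\rfloor$. Each resulting block of $E$ or $F$ has norm at most $\epsilon$. Hence $\|E\|,\|F\|\le4\epsilon p/l$.

Return the pattern $w'$ of any $(A',B')\in\mathcal P$ compatible with the data. These matrices are within $\delta=8\epsilon p/l$ of $A$ and $B$. Comparing Rayleigh quotients gives $|\lambda_1'-\lambda_1|\le2\delta$. Since $A'B'^{-1}w'=\lambda_1'w'$, we get

$$\|MB^{-1}w'\|=\|(\lambda_1I-AB^{-1})w'\|\le C\delta.$$

By (2),

$$\frac\gamma\kappa\sin^2\theta(w',w)\le(w'-\langle w',w\rangle w)^TB^{-1}MB^{-1}w'\le C\delta\sin\theta(w',w).$$

*Lower bound.* Let $z_1,z_2$ be unit vectors with constant entries on disjoint subsets of $\{3,\dots,p\}$, each of size $m=\lfloor(p-2)/2\rfloor\ge p/5$. Put $\vartheta_0=(\kappa-1)/4$. For $|x|\le1$, define

$$B_x=\frac{\kappa+1}2I-\vartheta_0(N_x+N_x^T),\qquad N_x=e_1z_1^T+xz_1z_2^T+z_2e_2^T.$$

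Then $I\preceq B_x\preceq\kappa I$ and $\|B_x-B_0\|_{(l)}\le\vartheta_0|x|l/(2m)$.

On the invariant subspace with basis $e_1,z_1,z_2,e_2$, the matrix $B_x$ is tridiagonal. Its determinant $d_x$ there is even in $x$ and lies in $[1,\kappa^4]$. The entries $(B_x^{-1})_{11}=(B_x^{-1})_{22}$ are also even in $x$, while $(B_x^{-1})_{12}=x\vartheta_0^3/d_x$.

Take $x=\min\{1,2m\epsilon/(\vartheta_0l)\}$. Lemma 1, with $s=2$, $z=\pm e_2$ and $\delta=0$, gives pairs $(A,B_{\pm x})\in\mathcal P$. Their patterns are proportional to $e_1\pm te_2$, where $t\ge c\min\{1,\epsilon p/(\gamma l)\}$. Both pairs are compatible with the observation $(A,B_0)$. The sine of the angle between their patterns is $2t/(1+t^2)\ge t$, so $\mathcal E\ge t/2$. ∎

**Proof of Theorem 2.** A1 gives $\|Q_1^TBQ_2-B^{-1}\|\le\delta_1+\delta_2+\delta_1\delta_2$. For small $c_0$, A2 then gives $\|\hat B-B^{-1}\|_{(l)}\le4\delta_1\le1/(2\kappa)$. Thus

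$$v^T\hat Bv\ge\frac1{2\kappa},\qquad \|\hat B\|_{(l)}\le2. \tag{5}$$

Let $\hat M=\lambda_1\hat B-\hat A$. Then $\|\hat M-Q_1^TMQ_2\|_{(l)}\le2\delta_2^2$, and

$$g(v)=\hat Mv-\frac{v^T\hat Mv}{v^T\hat Bv}\hat Bv. \tag{6}$$

Put $\phi=w^T\hat Bv/v^T\hat Bv$ and $y=\phi v-w$. Since $\langle g(v),v\rangle=0$, equation (6) gives

$$\langle g(v),v-w\rangle=y^T\hat Mv.$$

By (5), $|\phi-1|\le4\kappa d\le1/2$. Hence $\|y\|\le5\kappa d\le1$.

Using $M\preceq B$, A1 and $Rw=0$, write

$$M^{1/2}Q_1y=\phi Rv+f_1,\qquad M^{1/2}Q_2v=Rv+f_2,$$

where $\|f_1\|\le5\kappa d\,\delta_1$ and $\|f_2\|\le\delta_2$. As $\sin^2\theta(v,w)\ge d^2/2$, (2) gives $\|Rv\|^2\ge\gamma d^2/(2\kappa)$. For small $c_0$, it follows that $\|f_1\|\le\|Rv\|/4$. Therefore

$$y^TQ_1^TMQ_2v\ge\tfrac14\|Rv\|^2-\tfrac74\|Rv\|\delta_2\ge\tfrac18\|Rv\|^2-7\delta_2^2.$$

Replacing $Q_1^TMQ_2$ by $\hat M$ costs at most $2\delta_2^2$. This proves the first inequality.

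For the second, (2) gives $\|Rv\|\le d$ and $\|M^{1/2}Q_1\|\le1+\delta_1$. Hence

$$\|(\hat Mv)[K]\|\le(1+\delta_1)(d+\delta_2)+2\delta_2^2\le2(d+\delta_2).$$

By (5) and (6), $\|g(v)[K]\|\le(1+4\kappa)\|(\hat Mv)[K]\|$, and the claim follows. ∎

## 7 Convergence of the Algorithm

**Proof of Proposition 2.** Put $\delta=2q^a$ and $\hat M=\lambda_1\hat B_{aa}-\hat A_{aa}$. As in (5), $\langle\hat B_{aa},X\rangle\in[1/(2\kappa),2]$ on $\mathcal X$. The maximizer $\hat X$ in step i minimizes $\langle\hat M,X\rangle/\langle\hat B_{aa},X\rangle$.

The matrix $ww^T$ is feasible. By (2) and (4), $w^T\hat Mw\le3\delta^2$. Thus $\langle\hat M,\hat X\rangle\le12\kappa\delta^2$, and so

$$\langle P_a(B)MP_a(B),\hat X\rangle\le14\kappa\delta^2.$$

For every unit $v$, (2) and (4) also give

$$\frac\gamma\kappa\sin^2\theta(v,w)\le2\|M^{1/2}P_a(B)v\|^2+2\delta^2.$$

Averaging over the spectral decomposition of $\hat X$ yields $1-w^T\hat Xw\le30\kappa^2\delta^2/\gamma\le30\kappa^2c_0^2$. Hence $\|\hat X-ww^T\|_F^2\le60\kappa^2c_0^2$.

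By Davis–Kahan, $\|x-w\|\le Cc_0$ for a suitable sign, with $C$ independent of $c_0$. Truncation and normalization each at most doubles this distance. A small $c_0$ gives the result. ∎

**Proof of Theorem 5.** Suppose that $v=v^{(j)}$ satisfies $d=\|v-w\|\le1/(8\kappa)$. Let $J$ be the set retained in the next truncation. Put $S=\operatorname{supp}w$ and $K=J\cup S\cup\operatorname{supp}v$, so that $|K|\le l$. Let $x$ agree with $v-\eta g(v)$ on $K$ and vanish elsewhere. Since $200\kappa^2\eta^2=\zeta$, Theorem 2 gives

$$\|x-w\|^2\le d^2-2\zeta d^2+18\eta\delta_2^2+\zeta(d^2+\delta_2^2)\le(1-\zeta)d^2+19\eta\delta_2^2.$$

Let $x'$ be the truncation of $x$ to $J$. If $s'<p$, at least $s'-s$ indices of $J$ lie outside $S$. Their entries are at least as large in magnitude as those in $S\setminus J$. Therefore

$$\|x[S\setminus J]\|^2\le\frac s{s'-s}\|x-w\|^2\le(\zeta/5)^2\|x-w\|^2.$$

It follows that $\|x'-w\|\le(1+\zeta/5)\|x-w\|$. This also holds when $s'=p$, since then $x'=x$.

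Because $v$ is $s'$-sparse, $\|x'\|\ge\langle x,v\rangle=1$. Normalizing $x'$ is therefore a projection onto the unit ball, and it cannot increase the distance to $w$. Using $(1+\zeta/5)^2\le1+\zeta/2$, we get

$$\|v^{(j+1)}-w\|^2\le(1-\zeta/2)d^2+38\eta\delta_2^2.$$

The fixed point of this recursion is $1216\kappa\delta_2^2/\gamma$, which is at most $(8\kappa)^{-2}$ for small $c_0$. The iterates thus stay in the required ball, and induction proves the bound. ∎

## 8 Proofs for the Estimation Upper Bound

**Proof of Proposition 1.** Let $n'=\lfloor n/k\rfloor$. The assumption $\epsilon\le1$ implies $n\ge C_1kD$. Hence $n'\ge n/(2k)\ge C_1D/2$.

Let $\hat\Sigma=Y^TY/n'$, where the rows of $Y$ are independent $N(0,\Sigma)$ and $\|\Sigma\|\le\kappa$. For fixed $x,y$ and $0<u'\le n'$, with probability at least $1-4e^{-u'}$,

$$|x^T(\hat\Sigma-\Sigma)y|\le C\sqrt{u'/n'}\,\|x\|\|y\|,\qquad \|\hat\Sigma y\|\le C\sqrt{p/n'}\,\|y\|. \tag{7}$$

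The first bound is Bernstein's inequality. The second follows from $\|Y\|\le C\sqrt p$ and $\|Yy\|\le C\sqrt{n'}\|y\|$, each of which fails with probability at most $e^{-n'}$.

For a word $W=W_j\cdots W_1$ and its estimate $\hat W$,

$$\hat W-W=\sum_{i=1}^jW_j\cdots W_{i+1}(\hat W_i-W_i)\hat W_{i-1}\cdots\hat W_1.$$

Fix unit vectors $x,y$. Apply (7) to each batch in turn, conditionally on the earlier batches. With probability at least $1-4ke^{-u'}$,

$$|x^T(\hat W-W)y|\le C^k\sqrt{u'/n'}\,(p/n')^{(k-1)/2}.$$

There are at most $2^{k+1}$ words and $(ep/l)^l$ supports of size $l$. On each support, a $1/4$-net of the sphere gives at most $9^{2l}$ pairs $(x,y)$ and controls the norm within a factor two. A union bound succeeds with $u'=CD$, which is at most $n'$ for large $C_1$. Summing over the words of each polynomial costs another factor $C^k$. Since $n'\ge n/(2k)$ and $p\ge n$, the total is at most $\epsilon$ for large $C_1$. ∎

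**Proof of Theorem 3 and Corollary 2.** Since $h/(1+C_2\psi)\le k+2$, it suffices to bound the error by $Cq^k/\gamma$. The definition of $a$ gives

$$c\gamma\le q^{2a}\le\gamma. \tag{8}$$

If $k\le2a$, then $q^k/\gamma\ge c$ and there is nothing to prove.

Otherwise $b\ge a$, $1\le k\le h$ and $\gamma\ge q^k$. Hence $l=\min\{3s',p\}\le Cs\gamma^{-4}\le C^ks$. In Proposition 1, take $u=2k\log(1/q)$. Then

$$D\le C^ks\log(ep/s)=C^ksL(1+h).$$

For large $C_2$,

$$\begin{aligned}
\log(\epsilon^2q^{-4k})&\le-hL+\log L+\log(1+h)+k\{L+\log(Ck)\}\\
&\le-(h-1)L+kL(1+C_2\psi)\le0.
\end{aligned}$$

Thus $\epsilon\le q^{2k}$. Outside an event of probability $q^{2k}$, A1–A2 hold with

$$Q_1=P_a(B),\qquad Q_2=P_b(B),\qquad \delta_1=2q^a,\qquad \delta_2=2q^b.$$

So does the hypothesis of Proposition 2 for $\mathcal X_0$. Theorem 5 and (8) now give

$$\mathbb E\sin^2\theta(\hat w,w)\le2q^{2k}+\frac{Cq^{2(k-1-a)}}\gamma\le\frac{Cq^{2k}}{\gamma^2}.$$

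For $X\in\mathcal X_1$ and any matrix $E$, we have $|\langle E,X\rangle|\le s\|E\|_{(2)}$. Apply Proposition 1 again with $k_0$ batches, $l=2$ and the same $u$. Since $k\le h\le\log p$, now $D\le C\log p$. The condition in Corollary 2 gives $s\epsilon\le4q^{2a}$, so Proposition 2 applies with an additional failure probability $q^{2k}$. The two steps may share data, because their analysis is deterministic on these events.

Finally, the linear-fractional problem over $\mathcal X_1$ becomes a semidefinite program after its denominator is scaled to one. Solving it to additive accuracy $q^{2a}$ changes only the constants in Proposition 2. Step ii has $O(k/\gamma^2)$ iterations, and $1/\gamma\le q^{-h}\le n^C$. ∎

## 9 Proofs for the Estimation Lower Bound

We join $e_1$ to each other coordinate of the support by a path of hidden directions. The inverse of $B$ decays along these paths at the classical rate $q$ for band matrices [4]. Information about the signs at their ends decays much faster. We measure it by the information-percolation method of [1, 10].

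**Lemma 2.** *Let the vertices of a finite graph carry independent uniform signs $\sigma_x$, except that a root has sign $+1$. For each edge $e=\{x,y\}$, observe $\sqrt{\rho_e}\,\sigma_x\sigma_y$ plus independent $N(0,1)$ noise. Then*

$$\mathbb E\big[\mathbb E(\sigma_x\mid\text{observations})^2\big]\le\sum_\pi\prod_{e\in\pi}\rho_e,$$

*where $\pi$ ranges over self-avoiding paths from the root to $x$.*

**Proof.** A global sign flip lets us make the root uniform and estimate its product with $\sigma_x$. By [1, Theorem 3.6], the left side is at most the probability that $x$ is connected to the root in independent bond percolation. In that theorem, an edge is open with probability equal to the mean square of the posterior mean of its sign product, given its own observation. With $G\sim N(0,1)$, this probability is

$$\mathbb E\tanh^2(\rho_e+\sqrt{\rho_e}G)=\mathbb E\tanh(\rho_e+\sqrt{\rho_e}G)\le\rho_e.$$

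The equality is the tower property, and the inequality holds because $\tanh$ is odd and 1-Lipschitz. A union bound over paths finishes the proof. ∎

**Proof of Theorem 4.**

*Step 1: Parameters.* Choose $C_3$ such that $12e\kappa^2(2h+3)\le(2+h)^{C_3}$ for all $h\ge0$. We assume $\psi$ is small enough that $C_3\psi\le1/2$. Put

$$k=\lceil h(1+2C_3\psi)\rceil+2\le2h+3,\qquad r=s-1,\qquad m=\lfloor(p-s)/k\rfloor.$$

Since $ep/n=(2+h)^{1/\psi}$, a small $\psi$ ensures that $L$ is large and $m\ge p/(4k)$. Consequently

$$\frac{3\kappa^2n}m\le e^{-L(1-C_3\psi)}\le\frac12.$$

Also $(k-1)(1-C_3\psi)\ge h+\frac12$ and $n/r\le2e^{hL}$. Hence

$$\frac{3\kappa^2n}r\Big(\frac{3\kappa^2n}m\Big)^{k-1}\le6\kappa^2e^{-L/2}\le\frac14. \tag{9}$$

Let $\Delta=C_4\sqrt{rk/m}$, with $C_4$ specified in Step 2. Then $\Delta^2\le Ck^2e^{-(h+1)L}$. As $k\le3(h+1)$, taking $\psi$ small makes $\Delta/q^k$ smaller than any prescribed constant.

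It suffices to prove $\mathcal R\ge c\min\{1,q^k/\gamma\}$. Increasing $\gamma$ shrinks $\mathcal P$, so we may assume $\gamma\ge q^k/4$.

*Step 2: The prior.* Choose disjoint blocks $V_1,\dots,V_{k-1}\subset\{s+1,\dots,p\}$ of size $m$. For each $i\in\{2,\dots,s\}$, define a path of vectors $z_{i0},\dots,z_{ik}$. Its ends are

$$z_{i0}=e_1/\sqrt r,\qquad z_{ik}=\sigma_ie_i.$$

For $0<j<k$, the vector $z_{ij}$ has entries $\pm m^{-1/2}$ on $V_j$ and zeros elsewhere. All these signs, including the $\sigma_i$, are independent and uniform. With $\vartheta_0=(\kappa-1)/4$ and $\vartheta=\vartheta_0/(1+\Delta)$, set

$$B=I+\vartheta\sum_{i=2}^s\sum_{j=1}^k(z_{i,j-1}-z_{ij})(z_{i,j-1}-z_{ij})^T.$$

Let $Z$ have columns $e_1$ and all $z_{ij}$ with $j\ge1$. Its Gram matrix is block diagonal in $j$. Each random block is the normalized Gram matrix of an $m\times r$ sign matrix. By [12, Theorem 4.6.1], such a block is within $C\sqrt{(r+u)/m}$ of the identity with probability at least $1-2e^{-u}$, provided $r+u\le m$. Take $u=\log(16k)$ and $C_4$ large. The event

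$$\mathcal G=\{\|Z^TZ-I\|\le\Delta\}$$

then has probability at least $7/8$.

*Step 3: The pattern.* Write $B=I+\vartheta Z\mathcal LZ^T$, where $\mathcal L$ represents the quadratic form

$$\sum_{i=2}^s\Big[(x_0/\sqrt r-x_{i1})^2+\sum_{j=2}^k(x_{i,j-1}-x_{ij})^2\Big].$$

Change the index $i$ by an orthogonal transformation whose first row is $r^{-1/2}(1,\dots,1)$. This splits $\mathcal L$ into the Laplacian $\mathcal L_0$ of the path $0,\dots,k$ and $r-1$ copies of its principal submatrix on $1,\dots,k$. Thus $0\preceq\mathcal L\preceq4I$, and $I\preceq B\preceq\kappa I$ on $\mathcal G$.

On $\mathcal G$, put $\bar Z=Z(Z^TZ)^{-1/2}$ and $\bar B=I+\vartheta_0\bar Z\mathcal L\bar Z^T$. The columns of $\bar Z$ are orthonormal, and the columns $e_1$ and $\sigma_ie_i$ are unchanged. Since $\|Z-\bar Z\|\le\Delta$, we have $\|B^{-1}-\bar B^{-1}\|\le C\Delta$.

Let $\Gamma=(I+\vartheta_0\mathcal L_0)^{-1}$ and $z=r^{-1/2}\sum_i\sigma_ie_i$. The splitting and the block inverse formula give $(\bar B^{-1})_S=\Omega_z$, in the notation of Lemma 1, with

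$$\alpha=\Gamma_{00}=\Gamma_{kk}\in[1/\kappa,1],\qquad \beta=\Gamma_{0k},\qquad \alpha'=\alpha-\beta^2/\alpha.$$

The nonzero eigenvalues of $\mathcal L_0$ are those of the $k\times k$ tridiagonal matrix with entries $-1,2,-1$. Also $2+1/\vartheta_0=q+q^{-1}$. The cofactor formula and the tridiagonal determinant recurrence therefore yield

$$\beta=\frac{\vartheta_0^k}{\det(I+\vartheta_0\mathcal L_0)}=\frac{q^{-1}-q}{q^{-k-1}-q^{k+1}}\ge(1-q^2)q^k.$$

Lemma 1 supplies a nonrandom diagonal $A$ and a nonrandom $t$ with $cq^k/\gamma\le t\le1$. Let $\bar w=(e_1+tz)/\sqrt{1+t^2}$. Since $\Delta/q^k$ is small and $\gamma\ge q^k/4$, on $\mathcal G$ we have

$$(A,B)\in\mathcal P,\qquad \sin\theta(w,\bar w)\le t/20. \tag{10}$$

*Step 4: Each end sign is hidden.* In this step we do not condition on $\mathcal G$. The sample from $N(0,A)$ is independent of the prior. The other sample can be generated as

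$$Y_\nu=G_\nu+\sqrt\vartheta\sum_{i,j}\xi_{\nu ij}(z_{i,j-1}-z_{ij}),\qquad \nu=1,\dots,n,$$

with independent standard Gaussian vectors $G_\nu$ and scalars $\xi_{\nu ij}$.

Fix $i$. Reveal the vectors and scalars of all other paths, and subtract their contributions. Also reveal every $|\xi_{\nu ij}|$. Put $V_0=\{1\}$ and $V_k=\{i\}$. For $x\in V_j$, write $z(x)=z_{ij}[x]$.

Form a graph with two types of vertices. Each coordinate $x\in V_0\cup\dots\cup V_k$ carries the sign of $z(x)$. Each pair $(\nu,j)$ carries the sign of $\xi_{\nu ij}$ and is joined to all of $V_{j-1}\cup V_j$. The root is coordinate 1. On the edge between $(\nu,j)$ and $x$, observe

$$\sqrt\vartheta\,\xi_{\nu ij}z(x)+N(0,\tfrac12),$$

with independent noises.

These observations can reproduce the remaining data. In an interior block, a data entry is the difference of two edge observations. At an endpoint, it is a signed edge observation plus fresh $N(0,\frac12)$ noise. All other entries are pure noise. The graph experiment is therefore at least as informative as the original one.

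Conditionally on the revealed magnitudes, Lemma 2 applies with $\rho_e=2\vartheta\xi_{\nu ij}^2z(x)^2$. A self-avoiding path from 1 to $i$ visits some number $\ell\ge k$ of distinct pairs $(\nu,j)$. Its $\ell-1$ intermediate coordinates all lie in interior blocks. There are at most $(2n)^\ell(2m)^{\ell-1}$ such paths. Since $\mathbb E\xi^4=3$, each has expected weight

$$(12\vartheta^2)^\ell\,r^{-1}m^{-2(\ell-1)}.$$

Using $48\vartheta^2\le3\kappa^2$ and (9), we obtain

$$\mathbb E\big[\mathbb E(\sigma_i\mid\text{data})^2\big]\le\frac{3\kappa^2n}{2r}\sum_{\ell\ge k}\Big(\frac{3\kappa^2n}m\Big)^{\ell-1}\le\frac14.$$

By Cauchy–Schwarz, every estimate of $\sigma_i$ is wrong with probability at least $\frac12(1-\frac12)=\frac14$.

*Step 5: The risk.* Given a unit estimator $\hat w$, estimate $\sigma_i$ by the sign of $\hat w[1]\hat w[i]$. Let $H\in[0,1]$ be the fraction of wrong signs. Then

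$$\sin^2\theta(\hat w,\bar w)\ge\|(\hat w\hat w^T-\bar w\bar w^T)e_1\|^2\ge\frac{t^2}{(1+t^2)^2}H\ge\frac{t^2}4H. \tag{11}$$

Step 4 gives $\mathbb E[H\mathbf 1_{\mathcal G}]\ge\frac14-\frac18=\frac18$. By (10), (11) and Minkowski's inequality,

$$\mathcal R\ge\frac t{\sqrt{32}}-\frac t{20}\ge\frac{cq^k}\gamma.\qquad∎$$

**Proof of Corollary 1.** (a) In this range, $h\psi$ is bounded and $\psi\to0$ uniformly as $n\to\infty$. Both exponents in Theorems 3 and 4 are therefore $h+O(1)$.

(b) If $h\to\infty$, then $h/(1+C\psi)\ge h/(1+C\log(2+h))\to\infty$, and Theorem 3 gives $\mathcal R\to0$.

Otherwise, pass to a subsequence on which $h$ is bounded and $L$ either diverges or is bounded. If $L$ diverges, Theorem 4 keeps $\mathcal R$ away from zero.

If $L$ is bounded, then so is $n/s$. Take $\bar w$ as in Step 3 with $t^2=r/n$. Put $B=I$ and $A=(1-\gamma)I+\gamma\bar w\bar w^T$. This pair lies in $\mathcal P$ and has pattern $\bar w$. The Kullback–Leibler divergence between two such models differing in one sign is at most

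$$\frac{n\gamma^2}{2(1-\gamma)}\cdot\frac{4t^2}r\le\frac16.$$

By Pinsker's inequality, each sign is estimated wrongly with probability at least $1/4$. Then (11) gives $\mathcal R\ge\frac14\sqrt{(s-1)/n}$, which stays away from zero. ∎
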